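# The Worst-Case Rate of Atom Separation in Scale Adaptive Dictionary Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— Penalizing the number of atoms in sparse dictionary learning keeps the atoms of every global minimizer apart. Lu, Shi and Jia stated a lower bound on their distance which, for fixed regularization parameters and bounded mean signal energy, has order $n^{-1/2}$ in the number $n$ of samples. We improve it to $n^{-3/14}$. We also show that this exponent is optimal when the permitted mean energy is a sufficiently large multiple of the atom penalty, and the dimension and the number of available atoms are at least an absolute constant. For signals of norm at most $R$ and bounded mean energy, our bound has order $R^{-3/7}$ and does not depend on $n$.**

***Index Terms*— Dictionary learning, sparse coding, model selection, mutual coherence.**

## I. Introduction

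Sparse dictionary learning represents signals by a few atoms fitted to training data [2]. The number of atoms is usually supplied by the user, and a generous choice can produce near copies of the same atom.

Several remedies exist. The size can be selected by description length [3] or by pruning during learning [4], and the coherence of the atoms can be controlled directly [5]. Pali and Schnass [6] prune coherent atoms and introduce replacement candidates. Necessary conditions for local optimality on arbitrary data are studied by Gribonval and Schnass [7] and, recently, by Dorrell [8].

The closest work is Scale Adaptive Dictionary Learning (SADL) of Lu, Shi and Jia [1], which charges a fixed price for each atom in use. Their main theorem says that this price alone separates the atoms. The proof merges two atoms and compares costs. A similar argument separates optimal $k$-means centers [9]. The bound in [1] deteriorates as the training set grows. We know of no later improvement, nor of an example showing that any deterioration is necessary.

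We make three contributions, all concerning global minimizers. First, we give separation bounds that depend on the tails of the data rather than on the sample size. Second, with fixed parameters and only a bound on the mean energy, we prove separation of order at least $n^{-3/14}$. Third, for a sufficiently large energy bound, dimension and atom budget, we construct data on which this rate is attained.

The main idea is that an almost duplicated atom is almost a spare atom. It can be moved to a useful position while keeping a small component in the direction that distinguished it from its twin. Optimality therefore constrains how all the other atoms are used.

## II. Formulation and Main Results

Let $x_1,\dots,x_n\in\mathbb R^m$ be the samples, and let $\|\cdot\|$ be the Euclidean norm. We suppress the sample index and write $\mathbb E$ for the average over samples. The notation $\mathbb E[X;\mathcal B]$ means $\frac1n\sum_{i\in\mathcal B}X_i$. Put
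$$\phi=\tfrac12\sum_i\|x_i\|^2,\qquad \sigma^2=\mathbb E\|x\|^2=2\phi/n .$$

Given $\lambda,\mu>0$, SADL minimizes
$$\mathbb E\Big[\tfrac12\|x-D\alpha\|^2+\lambda\|\alpha\|_1\Big]+\mu k \tag{1}$$
over codes $\alpha$ and dictionaries $D\in\mathbb R^{m\times K}$ with columns $\|d_j\|\le1$. Here $k$ counts the *active* atoms, which are those with a nonzero coefficient in some sample. A minimizer exists, since the first term attains its minimum for each permitted number of atoms.

### A. Dictionary Compactness

Theorem 1 of [1] states that distinct active atoms of a minimizer satisfy
$$\|d_u-d_v\|^2\ge\frac{n\mu\lambda^2}{\kappa\phi^2},\qquad \kappa=1+\frac{\lambda}{\sqrt{n\phi}} . \tag{2}$$
For fixed $\lambda,\mu,\sigma$, this is a distance of order $n^{-1/2}$. The appendix of [1] reaches the same right-hand side for the unsquared distance, which gives order $n^{-1}$. We compare with the stated form (2).

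**Theorem 1:** Let $d_u,d_v$, $u\ne v$, be active atoms of a global minimizer of (1) with $k$ active atoms, and let $\delta=\min_\pm\|d_u\pm d_v\|$. Then $k\le\sigma^2/(2\mu)$ and
$$\delta^2\ \ge\ \frac{64\,\mu\lambda^2}{5\,\mathbb E\|x\|^4}\ \ge\ \frac{16}{5}\,\frac{n\mu\lambda^2}{\phi^2}. \tag{3}$$
Moreover, for every $R>0$ with $\mathbb E[\|x\|^2;\|x\|>R]\le\mu/2$,
$$\delta\ \ge\ \min\left\{\frac{\sqrt\mu}{2\sigma},\ \left(\frac{\lambda\mu^{3/2}}{2(100k)^8\sigma^3R}\right)^{3/7}\right\}. \tag{4}$$

Inequality (3) improves (2) for all parameter values. Inequality (4) improves the exponent, because $R=\sigma\sqrt n$ is always admissible.

### B. Optimality of the Exponent

**Theorem 2:** There are absolute constants $k_0$ and $C_0$ with the following property. For all $\lambda,\mu>0$ and all sufficiently large $n$, there are $n$ samples in $\mathbb R^{k_0}$ with $\sigma^2\le C_0\mu$ such that, for every $K\ge k_0$, every global minimizer of (1) has exactly $k_0$ active atoms, two of which satisfy
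$$\min_\pm\|d_u\pm d_v\|\le C(\lambda,\mu)\,n^{-3/14}.$$

Both theorems are proved in the Appendix. Changing the sign of an atom and of its coefficients preserves optimality, so they have the following consequence.

**Corollary 1:** Fix $\lambda,\mu>0$ and $S\ge C_0\mu$. The infimum of the distance between two active atoms, over all $m$ and $K$, all sets of $n$ samples with $\sigma^2\le S$, and all global minimizers, is $\Theta(n^{-3/14})$.

## III. Reusing an Almost Duplicated Atom

Fix a minimizer and discard its inactive atoms. Let $F^*$ be the first term of (1), and write
$$y=D\alpha,\qquad r=x-y,\qquad M=\|\alpha\|_1,\qquad \gamma_j=\lambda\,\mathbb E|\alpha_j| .$$

Following the rescaling used in [10], we allow competitors whose atoms $g_j$ have arbitrary norms. Their *cost* is
$$\mathbb E\Big[\tfrac12\big\|x-\textstyle\sum_j\beta_jg_j\big\|^2+\lambda\sum_j|\beta_j|\,\|g_j\|\Big].$$
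Normalizing the atoms shows that this cost is at least $F^*$ if there are at most $k$ distinct atoms, and at least $F^*+\mu$ if there are at most $k-1$. Repeated atoms can be merged without increasing it.

### A. Optimality Conditions and Merging

The comparison just described forces $\|d_j\|=1$. Minimality in the codes and in the atoms gives the standard first-order conditions
$$|\langle r,d_j\rangle|\le\lambda,\qquad \alpha_j\langle r,d_j\rangle=\lambda|\alpha_j|,\qquad \mathbb E[\alpha_jr]=\gamma_jd_j. \tag{5}$$
In particular,
$$\langle r,y\rangle=\lambda M,\qquad \|x\|^2=\|r\|^2+\|y\|^2+2\lambda M\ge4\lambda M. \tag{6}$$

Choose signs so that $\delta=\|d_v-d_u\|$. Let $\tilde D$, with columns $\tilde d_j$, be $D$ with $d_v$ replaced by $d_u$. Put $\tilde y=\tilde D\alpha$ and $\xi=\alpha_v\langle r,d_v-d_u\rangle$. By (5),
$$\xi\ge0,\qquad \mathbb E\xi=\gamma_v\delta^2/2 . \tag{7}$$

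**Lemma 1:** For every set $\mathcal B$ of samples,
$$2\mu\le\mathbb E[\|y\|^2;\mathcal B]+\delta^2\big(\gamma_v+\mathbb E[\alpha_v^2;\mathcal B^c]\big).$$

*Proof:* Use $\tilde D$, which has at most $k-1$ distinct atoms. On $\mathcal B$, use the zero code, which adds $\|y\|^2/2$ by (6). Elsewhere keep $\alpha$, which adds $\xi+\alpha_v^2\delta^2/2$. Now apply (7). ∎

Taking $\mathcal B=\emptyset$ shows that $\delta>0$. Set $e=(d_v-d_u)/\delta$, so that $y=\tilde y+\alpha_v\delta e$.

The scaling $(x,\lambda,\mu)\mapsto(sx,s\lambda,s^2\mu)$ preserves optimal dictionaries. We therefore assume $\sigma=1$ for the rest of this section.

Call a sample *ordinary* if $M\le2\|y\|$ and *cancelling* otherwise. Denote these sets by $\mathcal O$ and $\mathcal C$. For $\Lambda\ge2$, define
$$\mathcal C_\Lambda=\{2\|y\|<M\le\Lambda\|y\|\},\qquad c=\lambda\mathbb E[M;\mathcal C],\qquad c_\Lambda=\lambda\mathbb E[M;\mathcal C_\Lambda].$$
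By (6),
$$c\le1,\qquad \lambda\mathbb EM+\mathbb E[M^2;\mathcal O]\le4,\qquad \mathbb E[M^2;\mathcal C_\Lambda]\le\Lambda^2. \tag{8}$$
Our aim is to show that $c$ is small when $\delta$ is small.

### B. Moderate Cancellation

An atom placed between two jointly used atoms lowers their $\ell_1$ cost; see, e.g., [8]. We use the freed atom in this way. Replacing one of two coherent atoms also underlies the algorithm in [6]. Here the replacement keeps a component along $e$, so that $y$ can still be represented exactly.

**Lemma 2:** If $\delta\le1/10$ and $0<h\le1/4$, then
$$c_\Lambda\le4h^2\Lambda^2+64k^2\delta^2+96k^2c\,\delta/h .$$

*Proof:* There are $4k^2$ ordered pairs $\pi=((j,s),(j',s'))$ of indices with signs. For each, put
$$w=\tfrac12(s\tilde d_j+s'\tilde d_{j'}),\qquad g_\pm=w\pm he .$$
Consider the two competitors obtained by adding $g_+$ or $g_-$ to $\tilde D$. We average their changes in cost.

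On $\mathcal O$, keep $\alpha$. By (7) and (8), this adds at most $2\delta^2$ in total.

On $\mathcal C_\Lambda$, let $b_\pi=(s\alpha_j)_+(s'\alpha_{j'})_+/M$. Move a coefficient of magnitude $b_\pi/2$ from each of the two signed atoms to $g_\pm$. This lowers the $\ell_1$ norm on the old atoms by exactly $b_\pi$, even if $j=j'$.

On all of $\mathcal C$, then add the representation
$$\alpha_v\delta e=\pm(\alpha_v\delta/h)(g_\pm-w).$$
Since $\|g_\pm\|\le2$, this step adds at most $3c\delta/h$ to the penalty.

The reconstruction is now $y$ on $\mathcal C\setminus\mathcal C_\Lambda$ and $y\pm b_\pi he$ on $\mathcal C_\Lambda$. Using $\|g\|\le(1+\|g\|^2)/2$, the remaining averaged change for a sample in $\mathcal C_\Lambda$ is at most
$$\tfrac12b_\pi^2h^2-\tfrac12\lambda b_\pi(1-\|w\|^2-h^2). \tag{9}$$
For this sample, $\sum_\pi b_\pi=M$ and $\|\tilde y\|\le(1/2+\delta)M\le0.6M$. Hence
$$\sum_\pi b_\pi(1-\|w\|^2)=\tfrac12\big(M-\|\tilde y\|^2/M\big)\ge0.32M .$$
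So the sum of (9) over $\pi$ is at most $M^2h^2/2-\lambda M/8$. No competitor has cost below $F^*$, and therefore
$$0\le4k^2(2\delta^2+3c\delta/h)+h^2\Lambda^2/2-c_\Lambda/8 .\qquad ∎$$

### C. Strong Cancellation

Strongly cancelling samples benefit from enlarging the small singular values of the dictionary. By stationarity, ordinary samples benefit from shrinking them. The freed atom lets us move an atom for the ordinary samples and undo the move for the others.

**Lemma 3:** If $\delta\le h\le1/4$, $2\le\Lambda\le1/\delta$ and $\eta>0$, then
$$c\Big(1-\frac{2\sqrt k}{\eta\Lambda}-\eta^2-6k\eta-\frac{2k^{3/2}\delta}{h}\Big)\le2\sqrt k\,c_\Lambda+\delta^2+\delta\eta+\frac\eta h(4k\delta^2+8h^2).$$

*Proof:* Let $\Pi$ and $P$ be the spectral projectors of $\tilde D\tilde D^T$ and $\tilde D^T\tilde D$ for the interval $[0,\eta^2]$. Then $\Pi\tilde D=\tilde DP$. Thus $\Pi\tilde d_j$ has norm at most $\eta$, and has a representation in $\tilde D$ of $\ell_1$ norm at most $\sqrt k$. For each sample, define
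$$T=\lambda\sum_j|\alpha_j|\,\|\Pi\tilde d_j\|^2-\langle r,\Pi\tilde y\rangle .$$
We bound $\mathbb E[T;\mathcal O]$ from both sides.

*Lower bound.* By (5),
$$\mathbb ET=\sum_j\gamma_j\langle\tilde d_j-d_j,\Pi\tilde d_j\rangle\ge-\delta\eta .$$
Also $\|\tilde D^Tr\|\le\lambda\sqrt k$, so every sample satisfies $\langle r,\Pi\tilde y\rangle\ge-\lambda\sqrt kM$. On $\mathcal C\setminus\mathcal C_\Lambda$, we have
$$\|(I-P)\alpha\|\le\|\tilde y\|/\eta\le2M/(\eta\Lambda).$$
Since $\langle r,\tilde y\rangle=\lambda M-\xi$, these samples satisfy
$$\langle r,\Pi\tilde y\rangle\ge\lambda M\big(1-2\sqrt k/(\eta\Lambda)\big)-\xi .$$
Subtracting $\mathbb E[T;\mathcal C]$ from $\mathbb ET$ gives
$$\mathbb E[T;\mathcal O]\ge c\Big(1-\frac{2\sqrt k}{\eta\Lambda}-\eta^2\Big)-2\sqrt k\,c_\Lambda-\delta^2-\delta\eta. \tag{10}$$

*Upper bound.* For each $j\ne v$ and each sign, put $g=(h/\eta)\Pi d_j\pm he$. Then $\|g\|\le2h\le1/2$, and $\|g\|^2$ averages to at most $2h^2$ over the signs. Replace $d_j$ by $d_j-g$ in $\tilde D$, moving both copies when $j=u$, and add the atom $g$. This competitor has at most $k$ distinct atoms.

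On $\mathcal C$, reconstruct $y$ exactly. Each old atom has a representation of weighted $\ell_1$ norm at most $1+2\|g\|\le2$, and
$$\delta e=\pm\big((\delta/h)g-(\delta/\eta)\Pi d_j\big).$$
The cost therefore grows by at most $c(6h+2\sqrt k\,\delta/\eta)$.

On $\mathcal O$, keep $\alpha$. Put $\bar\alpha_j=\alpha_j$ and $m_j=|\alpha_j|$, except that $\bar\alpha_u=\alpha_u+\alpha_v$ and $m_u=|\alpha_u|+|\alpha_v|$. The new residual is $r+\alpha_v\delta e+\bar\alpha_jg$, and
$$\|d_j-g\|\le1-\langle d_j,g\rangle+\|g\|^2/2 .$$
Averaged over the signs, the change in cost of this sample is at most
$$\xi+\alpha_v^2\delta^2+\frac h\eta\Big(\bar\alpha_j\langle r,\Pi d_j\rangle-\lambda m_j\|\Pi d_j\|^2\Big)+2h^2\Big(m_j^2+\frac{\lambda m_j}2\Big).$$
The terms with the factor $h/\eta$ sum over $j\ne v$ to $-(h/\eta)T$. Summing the optimality inequalities and using (7) and (8), we obtain
$$\frac h\eta\,\mathbb E[T;\mathcal O]\le4k\delta^2+8h^2+kc\big(6h+2\sqrt k\,\delta/\eta\big).$$
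Together with (10), this proves the lemma. ∎

**Lemma 4:** $c\le(100k)^8\delta^{4/3}$.

*Proof:* Let $Q=100k$, and suppose that $c>Q^8\delta^{4/3}$. Put $\Lambda=\sqrt c/(Q^4\delta)$ and $\eta=Q/\Lambda$. Since $c\le1$,
$$\delta<Q^{-6},\quad \delta^2\le cQ^{-12},\quad Q^2\le\Lambda\le1/\delta,\quad \eta\le1/Q,\quad \delta\eta\le cQ^{-7}.$$
Lemma 2 with $h=Q^3\delta$ gives
$$c_\Lambda\le c\,(4Q^{-2}+64k^2Q^{-12}+96k^2Q^{-3})\le c/Q .$$
Now apply Lemma 3 with $h=Q^2\delta$. Its left side is at least $0.9c$ and its right side is at most $0.03c$, a contradiction. ∎

## IV. Extremal Data

The data for Theorem 2 must resist every use of a spare atom. We build them from the triangles of a complete graph.

### A. Triangle Relations

Let $p=5000$, $N=\binom p2$ and $k_0=N+1$. Index $\mathbb R^N$ by the edges of the complete graph on $p$ vertices, with signed basis vectors $\mathbf 1_{ij}=-\mathbf 1_{ji}$. A single subscript denotes an edge when its endpoints do not matter. We write $b_{12}=\langle b,\mathbf 1_{12}\rangle$.

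Let $G$ be the signed incidence matrix divided by $\sqrt2$. Its columns are unit vectors, and distinct columns have inner product at most $1/2$ in magnitude. Its range $U$ has dimension $p-1$. Its kernel $Z$ is spanned by the triangles
$$z_{ijl}=\mathbf 1_{ij}+\mathbf 1_{jl}+\mathbf 1_{li}.$$
For every fourth vertex $o$,
$$z_{ijl}=z_{ijo}+z_{jlo}+z_{lio}. \tag{11}$$
Averaging (11) over $o$ is the cone argument used for coboundary expansion of complete complexes [11], [12].

Let $\mathcal T$ contain one orientation of each triangle, including $z_0=z_{123}$ and all $z_{12o},z_{23o},z_{31o}$. Set $t_{z_0}=3$, set $t_z=-3/(p-3)$ for these $3(p-3)$ neighbors of $z_0$, and set $t_z=0$ otherwise. By (11),
$$\sum_{z\in\mathcal T}t_zz=0. \tag{12}$$

In the next lemma, $\beta$ will describe a spare atom and $q$ its coefficient.

**Lemma 5:** Suppose $\|G\beta^0\|\le1$. There are $\beta\in\beta^0+\mathbb Rz_0$, a number $\rho\ge0$ and a set $\mathcal E\subset\mathcal T$ with $|\mathcal E|\le351$ such that, for all $z\in\mathcal T$ and $\tau,q\in\mathbb R$,
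$$\|z+\tau z_0-q\beta\|_1+|q|-3-t_z\tau\ \ge\ \frac{|\tau|}{28}\,1_{\{z\ne z_0\}}+\begin{cases}\rho|q|/12,&z\notin\mathcal E,\\-\rho|q|,&z\in\mathcal E.\end{cases}$$

*Proof:* Let $\rho$ be the $\ell_1$ distance between the line $\beta^0+\mathbb Rz_0$ and the compact set $\{s\mathbf 1_j:|s|\le1,\ j\text{ an edge}\}$. Choose a closest point $\beta=s\mathbf 1_a+\zeta$ on the line, with $\|\zeta\|_1=\rho$.

Mark the edge $a$, the edges of $z_0$, and every edge with $|\zeta_j|>\rho/24$. At most 27 edges are marked. Let $\mathcal E$ consist of the triangles with at least two marked edges. Then $z_0\in\mathcal E$ and $|\mathcal E|\le\binom{27}2=351$.

Write $J=\|z+\tau z_0-q\beta\|_1+|q|-3$. Since $|s|\le1$,
$$J\ge\|z+\tau z_0\|_1-3-\rho|q|\ge\begin{cases}3\tau-\rho|q|,&z=z_0,\\|\tau|-\rho|q|,&z\ne z_0.\end{cases} \tag{13}$$
The second case holds because distinct triangles share at most one edge. As $|t_z|\le1/28$ for $z\ne z_0$, this proves the claim for $z\in\mathcal E$.

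For $z\notin\mathcal E$, we show that
$$J\ge\rho|q|/6. \tag{14}$$
This follows from (13) if $q=0$. Otherwise put $b=\beta-(\tau/q)z_0$. Choose an edge $j$ of $z$ such that the other two edges are unmarked. Their coordinates in $b$ have magnitude at most $\rho/24$. With $L=\sum_{i\ne j}|b_i|$, the triangle inequality gives
$$J/|q|\ge1+L-|b_j|-\rho/6 .$$
Pairing $Gb$ with $G\mathbf 1_j$ gives $|b_j|\le1+L/2$. The definition of $\rho$ then gives $\rho\le L+(|b_j|-1)_+\le3L/2$. Hence $J/|q|\ge L/2-\rho/6\ge\rho/6$, which is (14).

Combining (13) and (14) with weights $1/14$ and $13/14$ yields $J\ge|\tau|/14+\rho|q|/12$. Subtracting $t_z\tau$ finishes the proof. ∎

### B. The Training Set

Let $W=Z\cap z_0^\perp$, with orthogonal projector $P_W$. The signal space is the orthogonal sum
$$V\oplus\mathbb Re\oplus\mathbb Rf,\qquad V=U\oplus W,$$
where $e,f$ are unit vectors. It has dimension $N+1$. In this construction, $\delta,\eta,c$ are parameters. For a small constant $\varepsilon\in(0,1)$, chosen in the Appendix, define them by
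$$n=\frac{\lambda^2}{\varepsilon^2\eta^{14}},\qquad \delta=\eta^3,\qquad c=\varepsilon\eta^4 . \tag{15}$$
Thus $c^2\delta^2n=\lambda^2$. For $b\in\mathbb R^N$, put
$$A_0b=Gb+\eta P_Wb,\qquad A_\pm b=A_0b+\delta b_{12}(e\pm f).$$
The map $A_0$ is onto $V$ and has kernel $\mathbb Rz_0$. The matrices $A_+$ and $A_-$ differ in one column only, and their column norms lie in $[1,1+O(\eta^2)]$. Their $N+1$ distinct columns, normalized, form the *reference dictionary*.

Given a constant $H\ge3\lambda$, the training set has three parts.

- *Anchors.* For each reference atom $a$, take $\lceil n/H^2\rceil$ copies of $Ha$.
- *Triangle samples.* For each $z\in\mathcal T$ and each sign, take $n_z$ copies of
$$M_zA_\pm z+(\lambda t_z/\delta)e,\qquad M_z=\frac{cn}{\lambda n_z},$$
where $n_{z_0}=1$ and $n_z=\lceil\eta^{-4}\rceil$ otherwise.
- *Padding.* All remaining samples are zero.

There are $O(\eta^{-4})=o(n)$ triangle samples, so this is possible for large $n$ if $H^2\ge2(N+1)$.

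### C. The Optimal Scale

We have $(n_z/n)M_z^2=1/(\delta^2n_z)$, and the offsets $(\lambda t_z/\delta)e$ have total mean energy $O(\eta^4)$. As $n\to\infty$, the matrix $\mathbb E[xx^T]$ therefore converges to
$$GG^T+(G\mathbf 1_{12})(G\mathbf 1_{12})^T+2\sum_{z\ne z_0}(P_Wz)(P_Wz)^T+2ee^T+2ff^T .$$
This limit is positive definite and does not depend on $\lambda,H,\varepsilon$. Let $5\mu_0$ be its least eigenvalue. By scaling, it suffices to prove Theorem 2 for $\mu=\mu_0$ and arbitrary $\lambda>0$. For large $n$,
$$\mathbb E[xx^T]\succeq4\mu I,\qquad \sigma^2\le C_0\mu,$$
with $C_0$ absolute. Fix $H$ so that also $2(N+1)\lambda/H\le\mu/2$.

**Lemma 6:** For large $n$ and $K\ge N+1$, every minimizer has exactly $N+1$ active atoms.

*Proof:* Use the reference dictionary. Code each anchor with coefficient $H-\lambda$, and code each triangle sample by its three atoms so as to reconstruct $M_zA_\pm z$. The cost is at most $\mu/2+O(\eta^4)<\mu$. Hence the minimum of (1) is below $(N+2)\mu$, which excludes $k\ge N+2$.

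If $k\le N$, the reconstruction term is at least $2\mu(N+1-k)$. Then (1) is again at least $(N+2)\mu$. ∎

### D. Discussion

*1) Role of large samples:* The construction contains samples of norm comparable to $\sqrt n$. It therefore also shows that the exponent $3/7$ of $R$ in (4) cannot be decreased. Large samples are necessary. For independent draws from a fixed law with finite second moment, the law of large numbers almost surely makes one fixed $R$ admissible for all large $n$, and (4) does not decay.

*2) Limitations:* The constants in (4) and Theorem 2 are large and have not been optimized. At moderate sample sizes, (3) is the more useful bound. Better exponents may hold for dictionaries with fewer than $k_0$ atoms. Like (2), the results concern global minimizers and do not cover the output of a particular solver.

## V. Conclusion

For fixed parameters and bounded mean energy, the atoms of a globally optimal SADL dictionary are at distance at least of order $n^{-3/14}$. This rate is attained once the energy bound, the dimension and the atom budget are sufficiently large. The optimal exponent for a prescribed small number of atoms remains open.

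## Appendix

### A. Proof of Theorem 1

Comparison with the zero code gives $k\mu\le\sigma^2/2$.

Apply Lemma 1 with $\mathcal B=\emptyset$, exchange $u$ and $v$, and add the two inequalities. This gives
$$4\mu\le\delta^2\,\mathbb E[\lambda M+M^2].$$
If $M>0$, then $\|x\|\ge\|r\|\ge\lambda$ by (5) and (6). Since $4\lambda M\le\|x\|^2$,
$$\lambda M+M^2\le\frac{5\|x\|^4}{16\lambda^2}.$$
This proves the first inequality of (3). The second follows from $\mathbb E\|x\|^4\le4\phi^2/n$.

For (4), scale so that $\sigma=1$, and assume $\delta\le\sqrt\mu/2$. Put $\Lambda_0=\sqrt\mu/\delta\ge2$ and $\mathcal B=\{M>\Lambda_0\|y\|\}\subset\mathcal C$. By (6),
$$\gamma_v+\mathbb E[\alpha_v^2;\mathcal B^c]\le\lambda\mathbb EM+\Lambda_0^2\,\mathbb E\|y\|^2\le\Lambda_0^2 .$$
Lemma 1 thus gives $\mu\le\mathbb E[\|y\|^2;\mathcal B]$. Since $\|y\|\le\|x\|$, samples with $\|x\|>R$ contribute at most $\mu/2$. The other samples in $\mathcal B$ satisfy $\|y\|^2\le RM/\Lambda_0$. By Lemma 4,
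$$\frac\mu2\le\frac{Rc}{\lambda\Lambda_0}\le\frac{R\,(100k)^8\delta^{7/3}}{\lambda\sqrt\mu}.$$
Rearranging and undoing the scaling proves (4). ∎

### B. Proof of Theorem 2

Use the data of Section IV. Below, $C$ denotes constants that may depend on $\lambda$, but not on $\varepsilon$, $n$ or the minimizer. We take $\varepsilon$ small and then $n$ large.

Let $D$ consist of the $N+1$ active atoms of a minimizer. They are unit vectors. Let $\theta$ be the largest distance from a reference atom to the set $\{\pm d_j\}$, and put $\bar\theta=\theta+\delta$. We will prove that $\theta\le\delta/2$.

*1) Comparison with the reference.* For a reference atom $a$, put $s=\max_j|\langle a,d_j\rangle|$. The vector $r'=\lambda(2-s)a$ satisfies $\|D^Tr'\|_\infty\le\lambda$. Consequently every code for $Ha$ costs at least
$$\langle Ha,r'\rangle-\tfrac12\|r'\|^2\ge\lambda H-\tfrac12\lambda^2+\tfrac12\lambda H(1-s),$$
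where we used $H\ge3\lambda$. The reference cost is $\lambda H-\lambda^2/2$. The anchors therefore have total excess cost at least $\lambda\theta^2/(4H)$.

Identical samples have equal cost at a minimizer. For each type $\nu=(z,\pm)$, choose the code $\alpha_\nu$ of one copy, and define
$$\hat x_\nu=D\alpha_\nu/M_z,\qquad w_\nu=\hat x_\nu-A_\pm z,\qquad \ell_\nu=\|\alpha_\nu\|_1/M_z .$$
Up to a term independent of the dictionary and code, this type contributes
$$c\Big[\frac{M_z}{2\lambda}\|w_\nu\|^2-\frac{t_z\langle e,w_\nu\rangle}\delta+\ell_\nu\Big].$$
Here $M_z/\lambda=1/(c\delta^2n_z)\ge1/(2\varepsilon\delta^2)$. The reference has $w_\nu=0$ and $\ell_\nu\le3+C\eta^2$. Optimality gives
$$\frac{\lambda\theta^2}{4H}+c\,\Phi\le Cc\eta^2,\qquad \Phi=\sum_\nu\Big[\frac{\|w_\nu\|^2}{4\varepsilon\delta^2}-\frac{t_z\langle e,w_\nu\rangle}\delta+\ell_\nu-3\Big]. \tag{16}$$
Each summand is at least $\|w_\nu\|^2/(8\varepsilon\delta^2)+\ell_\nu-C$. With $\omega=\max_\nu\|w_\nu\|/\delta$, it follows that
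$$\omega\le C\sqrt\varepsilon,\qquad \ell_\nu\le C,\qquad \bar\theta\le C\eta^2. \tag{17}$$

*2) Coordinates for the minimizer.* Match each normalized column of $A_+$ to a nearest signed atom of $D$. By (17) and the separation of the columns of $G$, these come from $N$ different atoms. Rescale them to the norms of the corresponding columns of $A_+$, and call the resulting matrix $A'=(a_j')$. Let $g$ be the remaining unit atom, and set $D'=[A',g]$. Then
$$\|a_j'-A_0\mathbf 1_j\|\le C\bar\theta .$$
The rescaling factors are at least one, so we can write
$$\hat x_\nu=A'b_\nu+q_\nu g,\qquad \|b_\nu\|_1+|q_\nu|\le\ell_\nu .$$

We claim that every linear functional $\psi$ on the signal space satisfies
$$\delta\|\psi\|\le C\Big(\frac\delta\eta\max_j|\psi(a_j')|+\sum_\pm|\psi(\hat x_{z_0,\pm})|\Big). \tag{18}$$
Indeed, the nonzero singular values of $A_0$ are at least $\eta/C$, so
$$\|\psi|_V\|\le(C/\eta)\big(\max_j|\psi(a_j')|+\bar\theta\|\psi\|\big).$$
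Also $A_\pm z_0=\delta(e\pm f)$, so
$$|\psi(e\pm f)|\le|\psi(\hat x_{z_0,\pm})|/\delta+\omega\|\psi\| .$$
By (17), the terms containing $\|\psi\|$ can be absorbed. This proves (18). In particular, a functional vanishing on all columns of $D'$ is zero, so $D'$ is invertible.

*3) Reduction to Lemma 5.* Write the projection of $g$ onto $V$ as $A_0\beta^0$. Its $U$-component shows that $\|G\beta^0\|\le1$. Let $\beta,\rho,\mathcal E$ be given by Lemma 5, and note that $A_0\beta=A_0\beta^0$. Define
$$\tau_\nu=(b_\nu+q_\nu\beta-z)_{12}.$$
The vector $b_\nu+q_\nu\beta-z-\tau_\nu z_0$ has zero $12$-coordinate. Its image under $A_0$ is the projection onto $V$ of $w_\nu-(A'-A_0)b_\nu$, which has norm at most $C\bar\theta$. On the hyperplane $b_{12}=0$, we have $\|A_0b\|\ge\eta\|b\|/C$. Hence
$$\ell_\nu\ge\|z+\tau_\nu z_0-q_\nu\beta\|_1+|q_\nu|-C\bar\theta/\eta. \tag{19}$$

*4) The spare atom gives no net gain.* Let $\psi(x)$ be the last coordinate of $D'^{-1}x$. Then $\psi(a_j')=0$ and $\psi(\hat x_\nu)=q_\nu$. By (18), $\delta\|\psi\|\le C\sum_\nu|q_\nu|$.

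For a fixed sign, the vectors $\hat x_\nu$ satisfy (11), with orientations taken into account, up to an error of norm $4\delta\omega$. Apply $\psi$ and average over the fourth vertex. The triangles on the right of (11) are all different as this vertex varies, so
$$|q_{z,\pm}|\le\frac1{p-3}\sum_{z'\in\mathcal T}|q_{z',\pm}|+C\omega\sum_\nu|q_\nu| .$$
Since $351/4997<1/13$, for small $\varepsilon$ we get
$$\sum_{z\in\mathcal E,\,\pm}|q_{z,\pm}|\le\frac1{13}\sum_\nu|q_\nu| .$$
The terms containing $\rho$ in Lemma 5 therefore have a nonnegative sum. Put $\Sigma=\sum_{z\ne z_0,\,\pm}|\tau_{z,\pm}|$. Then (19) gives
$$\sum_\nu(\ell_\nu-3-t_z\tau_\nu)\ge\Sigma/28-C\bar\theta/\eta. \tag{20}$$

*5) The linear terms agree up to a small error.* For $x=A'b+qg$, define
$$\chi(x)=(b+q\beta)_{12}-\langle e,x\rangle/\delta .$$
This linear functional satisfies
$$|\chi(a_j')|\le C\bar\theta/\delta,\qquad \chi(\hat x_\nu)=\tau_\nu-\langle e,w_\nu\rangle/\delta .$$
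Using (11) once for $z_0$, we obtain
$$|\chi(\hat x_{z_0,\pm})|\le\Sigma+3\omega+4\omega\delta\|\chi\| .$$
Insert this in (18) and absorb the last term. The result is
$$\delta\|\chi\|\le C(\bar\theta/\eta+\Sigma+\omega).$$
By (12), $\sum_\nu t_z\hat x_\nu=\sum_\nu t_zw_\nu$, which has norm at most $C\delta\omega$. Applying $\chi$ yields
$$\Big|\sum_\nu t_z\Big(\tau_\nu-\frac{\langle e,w_\nu\rangle}\delta\Big)\Big|\le C\omega(\bar\theta/\eta+\Sigma+\omega). \tag{21}$$

*6) Conclusion.* Combining (20) and (21), and using $\omega\le C\sqrt\varepsilon$ with $\varepsilon$ small, we find
$$\Phi\ge\frac{\omega^2}{4\varepsilon}+\frac\Sigma{28}-C\omega\Big(\frac{\bar\theta}\eta+\Sigma+\omega\Big)-\frac{C\bar\theta}\eta\ge-\frac{C\bar\theta}\eta .$$
By (15), $c/\eta=\varepsilon\delta$ and $c\eta^2=\varepsilon\delta^2$. So (16) becomes
$$\theta^2\le C\varepsilon(\delta\theta+\delta^2).$$
Taking $C\varepsilon\le1/6$ forces $\theta\le\delta/2$.

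For large $n$, the two reference atoms belonging to the edge $12$ are at distance between $3\delta/2$ and $2\delta$. Their nearest signed atoms in $D$ are thus at distance between $\delta/2$ and $3\delta$. They are neither equal nor antipodal, so they come from two different active atoms. Finally, (15) gives
$$3\delta=3(\lambda/\varepsilon)^{3/7}\,n^{-3/14}.\qquad ∎$$
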